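# The critical delay of predictor-free output regulation for a reaction-diffusion system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Han, Liu and Zhao regulate the equation $w_t=w_{xx}+aw$ on $(0,1)$ through a Neumann input with delay $\tau$. Their controller predicts the disturbance but not the state. Stabilization is left to a constant gain on the first $N+1$ modes, whose existence is assumed. We ask when such a gain exists, and find the threshold value of $a$ to leading order as $N\to\infty$ and $\tau\to0$ at any relative speed. As $a\to\infty$, the critical delay is asymptotic to $\frac{3\pi}{8}j_0^2a^{-3/2}$ if only the unstable modes are fed back, where $j_0$ is the first positive zero of the Bessel function $J_0$. Its order changes to $1/a$ when the limiting ratio of fed-back modes to unstable modes passes $\sqrt3$. With arbitrarily many modes it is asymptotic to $c_*/a$. Here $c_*\in(2,2.1)$ is the largest $c$ for which the kernel $e^{c|t-t'|}|t-t'|^{-1/2}$ is positive semidefinite on $L^2(0,1)$. The main tool is an exact formula for the best decay rate of delayed static state feedback, in the limit of large order, for controllable single-input plants with bounded spectra.

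## 1. Introduction

### 1.1. Background

An input delay in an unstable reaction-diffusion equation is usually compensated by predicting the state. Backstepping [2], modal predictors [3] and chains of sub-predictors [4] all handle arbitrarily long delays. The output regulator of Wang *et al.* [1] is simpler. Observers estimate the state and a harmonic disturbance of unknown frequency, and the current values of finitely many modes are fed back through a constant gain. No restriction on the reaction coefficient is stated there, but the theorems assume that a linear matrix inequality (LMI) is feasible.

This raises two questions. How long a delay can this regulator tolerate with the best possible gain? Does it help to feed back modes that are already stable?

For $\dot x=ax+kx(t-\tau)$ the answer is the classical condition $a\tau<1$. Kunisch and Rodrigues [5] use it to exhibit destabilization by delay in parabolic equations. Michiels and Roose [6] studied the limits of delayed state feedback numerically. The closest result is that of Balogh *et al.* [7]. For plants of fixed order with real poles, they give a necessary condition for stabilizability and a sufficient condition based on a dominant multiple root, and they identify the delay intervals on which these hold. Middleton and Miller [8] bound the delay margin, which is a different quantity: one controller must then work for all shorter delays as well.

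We know of no earlier work that finds the critical delay of modal feedback when the number of modes grows.

### 1.2. Novelties

1) For controllable single-input plants of growing order, with bounded spectra and convergent normalized traces $m^{-1}\operatorname{tr}e^{tA}$, we compute the limit of the best spectral abscissa achievable by delayed static state feedback (Theorem 2.1). It is determined by positive definiteness of the limiting trace on the delay interval. The poles need not be real.

2) For the regulator of [1], one asymptotic formula gives the critical reaction coefficient in all regimes with $N\to\infty$ and $\tau\to0$ (Theorem 2.2). For large $a$, it shows that stable modes raise the critical delay from order $a^{-3/2}$ to order $a^{-1}$. We obtain the exact constants for the smallest and for unrestricted truncation orders (Theorem 2.3).

The proofs use several known ideas: phase monotonicity of stable quasipolynomials [9], the derivative test of [7], pseudo-predictor feedback [10, 11], and Krein's extension theorem [12]. The construction of the gain is a problem of polynomial approximation with varying weights, of the kind studied by Pritsker and Varga [13]. We need convergence up to the boundary, and prove it directly.

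### 1.3. Paper outline

Section 2 states the results and Section 3 proves them. Section 4 establishes the numerical bounds, and Section 5 concludes. The three lemmas are proved in the appendices.

## 2. Statement of main results

### 2.1. Problem formulation

The plant of [1] is
$$
w_t=w_{xx}+aw+d_1(x)p(t),\qquad w_x(0,t)=d_2p(t),\qquad w_x(1,t)=U(t-\tau)+d_3p(t).
$$
Here $p$ is a harmonic signal, $U=0$ for negative times, and the tracking error is $y_e(t)=w(0,t)-d_4p(t)$. Subtracting the solution of the regulator equations [1, Section 2.2] gives, for a constant row vector $\gamma_1$,
$$
\varepsilon_t=\varepsilon_{xx}+a\varepsilon,\quad \varepsilon_x(0,t)=0,\quad \varepsilon_x(1,t)=U(t-\tau)-\gamma_1p(t-\tau),\quad y_e(t)=\varepsilon(0,t).
$$

Let $\lambda_n=n^2\pi^2$, $\phi_0=1$, and $\phi_n=\sqrt2\cos n\pi x$ for $n\ge1$. Put $\varepsilon_n=\langle\varepsilon,\phi_n\rangle$ and $\bar\varepsilon=(\varepsilon_0,\dots,\varepsilon_N)^\top$. We study the controllers
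$$
U(t)=K\bar\varepsilon(t)+\gamma_1p(t)+\tilde U(t),\qquad t\ge0, \tag{1}
$$
where $K\in\mathbb R^{1\times(N+1)}$, and $\tilde U$ is continuous and decays exponentially. We call $K$ *regulating* if $y_e\to0$ exponentially for every initial state in $L^2(0,1)$ and every such $\tilde U$.

The modes $\bar\varepsilon$ obey a forced version of
$$
\dot x(t)=Ax(t)+BKx(t-\tau), \tag{2}
$$
with the controllable pair $A=\operatorname{diag}(a-\lambda_n)_{n\le N}$, $B=(\phi_n(1))_{n\le N}$.

Consider (2) for any real controllable single-input pair of order $m$, with eigenvalues $\nu_1,\dots,\nu_m$. Its characteristic function is
$$
\Delta(s)=D(s)-e^{-s\tau}q(s),\qquad D(s)=\prod_n(s-\nu_n).
$$
As $K$ varies, $q$ runs over all real polynomials of degree less than $m$. We call the list $(\nu_n)$ *$\tau$-stabilizable* if some such $\Delta$ has no zero in $\operatorname{Re}s\ge0$. This is equivalent to exponential stability of (2) for some $K$.

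For $r>0$, rescaling $s$ shows that $(\nu_n)$ is $\tau$-stabilizable if and only if $(r\nu_n)$ is $\tau/r$-stabilizable. Translating $s$ shows that stabilizability survives any common shift of the $\nu_n$ to the left, and small shifts to the right. Hence there is a threshold $a_N(\tau)$ such that
$$
(a-\lambda_n)_{0\le n\le N}\text{ is $\tau$-stabilizable}\iff a<a_N(\tau).
$$

**Proposition 2.1.** *A regulating gain $K\in\mathbb R^{1\times(N+1)}$ exists if and only if $a<\min\{a_N(\tau),\lambda_{N+1}\}$.*

**Remark 2.1.** Under the assumptions of [1] on the observers and the disturbance, the error-based adaptive controller of that paper has the form (1) [1, Lemma 2.7]. Its term $\tilde U$ is unchanged when the same function is added to the initial states of the plant and the state observer. Both directions of the proof in Section 3.1 therefore apply to that controller.

### 2.2. A trace criterion for delayed state feedback

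A hat denotes the Laplace transform. For real $f\in L^1(0,T)$ put
$$
Q_f(u)=\iint f(|t-t'|)\,u(t)\overline{u(t')}\,dt\,dt'.
$$
Write $f\in\mathcal P_T$ if $Q_f\ge0$ on $L^2(0,T)$. We use the following standard facts.

- $\mathcal P_T$ is a convex cone, closed in $L^1(0,T)$ and invariant under multiplication by $e^{-\sigma t}$ for $\sigma\ge0$.
- It contains the cosines and, by Pólya's criterion, the positive convex nonincreasing functions.
- If $f\in\mathcal P_T\cap C^1[0,T]$, then $f'(0)\le0$.

For real $k\in L^1(0,\infty)$ let $\psi[k](\omega)=\operatorname{Re}\hat k(i\omega)$ be the cosine transform. Then
$$
Q_k(u)=\frac1\pi\int_{\mathbb R}\psi[k](\omega)\,|\hat u(i\omega)|^2\,d\omega . \tag{3}
$$
The same identity holds for $k\in L^2(0,\infty)$.

**Proposition 2.2.** *If $(\nu_n)$ is $\tau$-stabilizable and $\Theta(t)=\sum_ne^{\nu_nt}$, then*
$$
\tau\|u\|_{L^2}^2+Q_\Theta(u)\ge0\qquad\text{for all }u\in L^2(0,\tau), \tag{4}
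$$
*and*
$$
\big((\tau+d/ds)^mD\big)(0)>0. \tag{5}
$$

Condition (5) is the derivative test of [7]. We shall show that (4) is asymptotically sufficient. The starting point is the stability criterion for pseudo-predictor feedback [10, 11], in the following form.

**Lemma 2.1.** *Let $P$ be a real monic Hurwitz polynomial of degree $m$, and write $D/P=1+\hat h$. If $\int_0^1|h|<1$, then $(\nu_n)$ is $\tau$-stabilizable for every $\tau\in(0,1]$.*

Let $W(\omega)=(1+\omega^2)^{-1}$. Let $\mathcal S_+$ be the space of real smooth functions on $[0,\infty)$ that decrease rapidly with all their derivatives. We call $f\in C^\infty[0,\infty)$ *strictly extendable* if there are $k\in\mathcal S_+$ and $\kappa>0$ with $k=f$ on $[0,1]$ and $\psi[k]\ge\kappa W$ on $\mathbb R$.

**Lemma 2.2.** *If $f_0\in C^\infty[0,\infty)\cap\mathcal P_1$ and $f_0(0)>0$, then $e^{-\sigma t}f_0$ is strictly extendable for every $\sigma>0$.*

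**Assumption 2.1.** The real single-input pairs $(A_m,B_m)$ are controllable, and their orders $m$ tend to infinity. Their eigenvalues lie in a fixed bounded subset of $\mathbb C$, and
$$
\theta_m(t):=m^{-1}\operatorname{tr}e^{tA_m}\longrightarrow\theta(t)\qquad\text{for every }t\ge0 .
$$

By Vitali's theorem, the convergence is then locally uniform together with all derivatives.

**Proposition 2.3.** *Let Assumption 2.1 hold with $\theta$ strictly extendable. Then for all large $m$, the spectrum of $A_m$ is $\tau$-stabilizable for every $\tau\in(0,1]$.*

**Theorem 2.1.** *Let Assumption 2.1 hold and fix $\tau>0$. Let $\sigma_m$ be the infimum over $K$ of the largest real part of a characteristic root of (2), with $(A,B)=(A_m,B_m)$. Then*
$$
\lim_{m\to\infty}\sigma_m=\min\{\sigma\in\mathbb R:\ e^{-\sigma t}\theta(t)\in\mathcal P_\tau\}.
$$

### 2.3. The critical reaction coefficient and the critical delay

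For $0<\rho\le\infty$ define
$$
E_{\alpha,\rho}(t)=\int_0^{\sqrt\rho}e^{(\alpha-y^2)t}\,dy,\qquad c(\rho)=\sup\{\alpha:\ E_{\alpha,\rho}\in\mathcal P_1\},\qquad c_*=c(\infty).
$$
Thus $E_{\alpha,\rho}\in\mathcal P_1$ exactly when $\alpha\le c(\rho)$. Note that $E_{\alpha,\infty}(t)=\frac{\sqrt\pi}2e^{\alpha t}t^{-1/2}$.

**Lemma 2.3.** *The function $c$ is continuous and nondecreasing on $(0,\infty]$. It satisfies $0<c(\rho)\le\rho/3$, and $c(\rho)/\rho\to1/3$ as $\rho\to0$.*

Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$.

**Theorem 2.2.** *As $N\to\infty$ and $\tau\to0$, with no relation imposed between them,*
$$
\tau\,a_N(\tau)=(1+o(1))\Big(c(\tau\lambda_N)+\frac{j_0^2}{4N}\Big). \tag{6}
$$

**Proposition 2.4.** *We have $2<c_*<2.1$. Moreover, $\tau a_N(\tau)\le3$ for all $N\ge0$ and $\tau>0$.*

The plant has about $\sqrt a/\pi$ unstable modes. The number $\beta$ below is therefore the limiting ratio of fed-back modes to unstable modes.

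**Theorem 2.3.** *Let $a\to\infty$, and let $N=N(a)$ satisfy $\lambda_{N+1}>a$ and $\pi N/\sqrt a\to\beta\in[1,\infty]$. Let $\tau^*$ be the supremum of the delays for which a regulating gain on $N+1$ modes exists. Then $\limsup a\tau^*\le c_*$, and the following hold.*

1. *If $\beta<\sqrt3$, then $\displaystyle \tau^*\sim\frac{3\pi j_0^2}{4\beta(3-\beta^2)}\,a^{-3/2}$.*
2. *If $\beta>\sqrt3$, then $\liminf a\tau^*>0$.*
3. *If $\beta=\infty$, then $\tau^*\sim c_*/a$.*

**Remark 2.2.** For a fixed decay rate $\delta$, the truncation rule of [1] requires $\lambda_{N+1}>a+\delta$. The smallest such $N$ has $\beta=1$, so that $\tau^*\sim\frac{3\pi}8j_0^2a^{-3/2}\approx6.81\,a^{-3/2}$. Feeding back enough stable modes gains a factor of order $\sqrt a$.

**Remark 2.3.** The matrix in the LMI of [1, Theorem 2.1] is nondecreasing in $\tau$. A gain that it certifies therefore stabilizes (2) for all delays in $[0,\tau]$. A strictly proper rational loop with a real pole $a>0$ has delay margin at most $2/a$ [8]. So the LMI is infeasible for every $N$ when $a\tau>2$. By contrast, (6) shows that for fixed $a\tau\in(2,c_*)$ and large $a$, regulating gains exist once $N$ is large.

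## 3. Proof of main results

### 3.1. Proof of Proposition 2.1

Suppose that $a<\lambda_{N+1}$ and that $K$ stabilizes (2). Then $\bar\varepsilon(t)$, and hence $\varepsilon_x(1,t)$, is $O(e^{-\delta t})$ for some $\delta\in(0,\lambda_{N+1}-a)$. For $n>N$, variation of constants gives
$$
|\varepsilon_n(t)|\le e^{(a-\lambda_n)t}|\varepsilon_n(0)|+\frac{Ce^{-\delta t}}{\lambda_n-a-\delta}.
$$
Summing over $n$ for $t\ge1$ shows that $\sup_x|\varepsilon(x,t)|$ decays exponentially.

Conversely, let $K$ be regulating, and let $z$ be the difference of two solutions with the same $\tilde U$. Then $z(0,t)$ decays exponentially. The flux $z_x(1,t)$ is $0$ for $t<\tau$ and $K\bar z(t-\tau)$ afterwards. The choice $z(\cdot,0)=\phi_{N+1}$ gives $z=e^{(a-\lambda_{N+1})t}\phi_{N+1}$, so $a<\lambda_{N+1}$.

Suppose that $\Delta(s_0)=0$ with $\operatorname{Re}s_0\ge0$. The transform of $\bar z$ is $(sI-A-e^{-s\tau}BK)^{-1}\bar z(0)$. It has a pole at $s_0$ for some initial state $\phi_n$ with $n\le N$. The meromorphic function $s\mapsto\hat z(\cdot,s)\in C^2[0,1]$ then has a pole there too. Its leading Laurent coefficient $v\neq0$ solves $v''=(s_0-a)v$ with $v'(0)=0$, so $v(0)\ne0$. Thus $\hat z(0,s)$ has a pole at $s_0$, which contradicts the decay of $z(0,t)$. ∎

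### 3.2. Proof of Proposition 2.2

Let $\Delta$ have no zero in $\operatorname{Re}s\ge0$. The function
$$
S(s)=\frac{e^{-s\tau}\Delta(-s)}{\Delta(s)}=\frac{e^{-s\tau}D(-s)-q(-s)}{\Delta(s)}
$$
is analytic and bounded there, and $|S|=1$ on the imaginary axis. By the Phragmén–Lindelöf principle, $|S|\le1$ in the half-plane. Hence $\operatorname{Re}(S'/S)\le0$ on the axis, which means that
$$
\operatorname{Re}\frac{\Delta'}{\Delta}\ge-\frac\tau2 \tag{7}
$$
on the axis. Since $\Delta'/\Delta=O(1/|s|)$, inequality (7) holds in the whole closed half-plane.

By the Paley–Wiener theorem, $\Delta'/\Delta=\hat k$ with real $k\in L^2(0,\infty)$. For large $\operatorname{Re}s$,
$$
e^{s\tau}\Big(\frac{\Delta'}\Delta-\frac{D'}D\Big)=\frac{qD'-(q'-\tau q)D}{D\Delta}=O(1/|s|).
$$
As $D'/D=\hat\Theta$, the same theorem gives $k=\Theta$ almost everywhere on $(0,\tau)$. Now (4) follows from (3), (7) and Plancherel's identity.

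By (7), the function $\tau\Delta+\Delta'=(\tau D+D')-e^{-s\tau}q'$ has no zero in $\operatorname{Re}s\ge0$. Up to the factor $\tau$, it has the same form as $\Delta$. After $m$ repetitions the delayed term disappears. So $(\tau+d/ds)^mD$ is a Hurwitz polynomial with positive leading coefficient, which gives (5). ∎

### 3.3. Proof of Proposition 2.3

Fix a smooth cutoff $\chi$ with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. For smooth $f$, two integrations by parts give
$$
|\psi[\chi f]|\le C\|f\|_{C^2[0,3]}W,\qquad \lim_{|\omega|\to\infty}\omega^2\psi[\chi f](\omega)=-f'(0). \tag{8}
$$
We construct polynomials $P$ for which the integral in Lemma 2.1 is $O(1/m)$. All constants below are independent of $m$.

**Step 1: a function with increasing phase.** Let $k$ be a strict extension of $\theta$. Set
$$
k_m=k+\chi(\theta_m-\theta),\qquad g_m(t)=\frac{k_m(t)-e^{-t}}t .
$$
Then $k_m=\theta_m$ on $[0,1]$. By (8), $\psi[k_m]\ge\kappa W/2$ for large $m$. Since $k_m(0)=1$, the functions $g_m$ form a bounded family in $\mathcal S_+$.

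Put $z=(s-1)/(s+1)$ and $F(z)=\hat g_m(s)$. Then $F$ is analytic in the unit disc and continuous on its closure. Its Taylor coefficients are real, and $F(1)=0$. On the boundary, $z=e^{i\vartheta}$ and $s=i\omega$ with $\vartheta=\pi-2\arctan\omega$. For $g\in\mathcal S_+$ we have
$$
\frac d{d\vartheta}=-\frac i2(1-s^2)\frac d{ds},\qquad (1-s^2)\hat g'(s)=g(0)+\big((tg)''-tg\big)^{\wedge}(s).
$$
Iterating these identities shows that $F$ is smooth on the circle, with each derivative bounded uniformly in $m$.

On the circle define
$$
b=z^me^{m(F-\bar F)}=e^{im\Psi(\vartheta)},\qquad\Psi(\vartheta)=\vartheta+2\operatorname{Im}F(e^{i\vartheta}).
$$
We have $\frac d{d\omega}\operatorname{Im}\hat g_m(i\omega)=W-\psi[k_m]$ and $d\vartheta/d\omega=-2W$. Therefore
$$
\Psi'=\psi[k_m]/W\ge\kappa/2. \tag{9}
$$

**Step 2: correction to a polynomial.** We work in the Banach algebra of series $\sum_{n\in\mathbb Z}c_nz^n$ with real coefficients and norm $\sum(1+|n|)|c_n|$. Complex conjugation on the circle is an isometry of this algebra. Let $[\,\cdot\,]_-$ and $[\,\cdot\,]_+$ be the projections onto the frequencies $n<0$ and $n\ge0$.

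Since $\|b\|_{C^2}=O(m^2)$, we have $\|b\|=O(m^2)$. For $n\ge1$, the phase $m\Psi+n\vartheta$ has derivative at least a constant times $m+n$, by (9). Its higher derivatives are $O(m)$. Five integrations by parts show that the coefficient of $z^{-n}$ in $b$ is $O((m+n)^{-5})$. Hence $\|[b]_-\|=O(m^{-3})$.

On series $y$ with only negative frequencies, define
$$
\mathcal Hy=[b\bar y]_-=\big[[b]_-\,\bar y\big]_- .
$$
Then $\|\mathcal H\|=O(m^{-3})$. For large $m$ we may put
$$
y=-(I-\mathcal H^2)^{-1}[b]_-,\qquad v=1+[b\bar y]_+=1+b\bar y-\mathcal Hy .
$$
The function $v$ extends analytically to the disc, and $\|v-1\|=O(1/m)$. Because $b\bar b=1$,
$$
[b\bar v]_-=\big[b+y-b\,\overline{\mathcal Hy}\big]_-=[b]_-+y-\mathcal H^2y=0 .
$$

Let $\Pi=e^{-mF}v$. Neither $\Pi$ nor $z^m\bar\Pi=e^{-mF}b\bar v$ has negative frequencies. Hence $\Pi$ is a real polynomial of degree at most $m$. It has no zero in the closed disc, and $\Pi(1)=v(1)$. It follows that
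$$
P(s)=(s+1)^m\,\Pi(z)/v(1)
$$
is a real monic Hurwitz polynomial of degree $m$.

**Step 3: the impulse response on $(0,1)$.** For large $\operatorname{Re}s$, Frullani's formula reads
$$
\log\frac{s-\nu}{s-\nu'}=\int_0^\infty e^{-st}\,\frac{e^{\nu't}-e^{\nu t}}t\,dt . \tag{10}
$$
We apply it with $\nu'=-1$ to each eigenvalue. Since $k_m=\theta_m$ on $[0,1]$, this gives
$$
\frac{D(s)}{P(s)}=\exp\Big(m\int_1^\infty e^{-st}\,\frac{k_m(t)-\theta_m(t)}t\,dt\Big)\,\frac{v(1)}{v(z)} .
$$
The first factor is $1$ plus the transform of a function supported in $[1,\infty)$. Thus on $(0,1)$ the function $h$ coincides with the inverse transform of $v(1)/v(z)-1$.

In the disc, $|v'|=O(1/m)$. Hence in $\operatorname{Re}s\ge0$,
$$
\Big|\frac{v(1)}{v(z)}-1\Big|\le\frac{C|z-1|}m=\frac{2C}{m|s+1|}.
$$
Plancherel's identity gives $\|h\|_{L^2(0,1)}=O(1/m)$, and Lemma 2.1 applies. ∎

### 3.4. Proof of Theorem 2.1

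By scaling we may take $\tau=1$. The set of $\sigma$ with $e^{-\sigma t}\theta\in\mathcal P_1$ is closed, stable under increasing $\sigma$, and bounded below by $\theta'(0)$. It contains every $\sigma$ that exceeds the real parts of all the eigenvalues, since $e^{-\sigma t}\theta_m$ is then an average of damped cosines. So the set is a half-line $[\sigma_*,\infty)$.

We have $\sigma_m<\sigma$ exactly when the spectrum of $A_m-\sigma I$ is $1$-stabilizable. Suppose this happens for infinitely many $m$. Dividing (4) by $m$ and passing to the limit gives $e^{-\sigma t}\theta\in\mathcal P_1$. Hence $\liminf\sigma_m\ge\sigma_*$.

If $\sigma>\sigma_*$, then $e^{-\sigma t}\theta$ is strictly extendable by Lemma 2.2. Proposition 2.3 gives $\sigma_m<\sigma$ for all large $m$. ∎

### 3.5. Proof of Theorem 2.2

We first record a test function. Let $u_0(t)=\sqrt{12}\,(t-\frac12)$ on $(0,1)$. It has norm one and autocorrelation $1-3t+2t^3$. Hence, for $\mu>-1$,
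$$
Q_{t^\mu}(u_0)=\frac{-6\mu}{(\mu+1)(\mu+2)(\mu+4)}, \tag{11}
$$
and
$$
\Phi(\nu):=Q_{e^{\nu t}}(u_0)=2\int_0^1e^{\nu t}(1-3t+2t^3)\,dt=-\sum_{l\ge1}\frac{6l\,\nu^l}{(l+4)(l+2)!}. \tag{12}
$$
In particular, $\Phi(\nu)=-\nu/5+O(\nu^2)$.

Put $m=N+1$ and $\rho_N=\tau\lambda_N$. It suffices to prove (6) along sequences on which $\rho_N\to\rho$ and $m\rho_N\to r$, with $\rho,r\in[0,\infty]$. In each of the four cases, Lemma 2.3 reduces (6) to the stated claim.

**Case 1: $0<\rho<\infty$.** The claim is that $\tau a_N(\tau)\to c(\rho)$.

The lists $(-\tau\lambda_n)=(-\rho_Nn^2/N^2)$ satisfy Assumption 2.1 with $\theta=\rho^{-1/2}E_{0,\rho}$. Their optimal abscissa for delay one is $-\tau a_N(\tau)$. Theorem 2.1 gives the claim.

**Case 2: $\rho=\infty$.** The claim is that $\tau a_N(\tau)\to c_*$.

Fix $\rho'\in(0,\infty)$ and choose $N'\le N$ with $\tau\lambda_{N'}\to\rho'$. Padding a gain with zeros shows that
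$$
a_N(\tau)\ge\min\{a_{N'}(\tau),\lambda_{N'+1}\}.
$$
By Case 1, $\liminf\tau a_N(\tau)\ge c(\rho')$. This tends to $c_*$ as $\rho'\to\infty$.

Conversely, suppose that $\tau a_N(\tau)>\alpha$ along a subsequence. Apply (4), with delay one, to the list $(\alpha-\tau\lambda_n)$, and multiply by $\pi\sqrt\tau$. The Riemann sums
$$
\pi\sqrt\tau\sum_{n\le N}e^{(\alpha-\tau\lambda_n)t}
$$
converge to $E_{\alpha,\infty}(t)$. They are bounded by $\pi\sqrt\tau e^{\alpha t}+E_{\alpha,\infty}(t)$, so they converge in $L^1(0,1)$. Hence $E_{\alpha,\infty}\in\mathcal P_1$ and $\alpha\le c_*$.

**Case 3: $\rho=0$ and $r=\infty$.** The claim is that $a_N(\tau)/\lambda_N\to1/3$. Let $a=\zeta\lambda_N$ with $\zeta$ fixed.

If $\zeta>1/3$, put $\nu_n=\tau(a-\lambda_n)=\rho_N(\zeta-n^2/N^2)$. Then
$$
1+\sum_{n\le N}\Phi(\nu_n)=1-m\rho_N\Big(\frac{\zeta-1/3}5+o(1)\Big)\longrightarrow-\infty .
$$
So (4) fails for $u_0$, and eventually $a\ge a_N(\tau)$.

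If $\zeta<1/3$, fix $\rho'>0$ with $\zeta\rho'<c(\rho')$. The lists $(\rho'(\zeta-n^2/N^2))$ have limiting trace $\rho'^{-1/2}E_{\zeta\rho',\rho'}$, which is strictly extendable by Lemma 2.2. By Proposition 2.3 they are eventually stabilizable for every delay up to one, in particular for the delay $\rho_N/\rho'$. Scaling by $\lambda_N/\rho'$ gives $a<a_N(\tau)$.

**Case 4: $r<\infty$.** Let $\bar\lambda$ be the mean of $\lambda_0,\dots,\lambda_N$. Both $m\tau\bar\lambda$ and $mc(\rho_N)$ tend to $r/3$. The claim is therefore that
$$
m\tau\big(a_N(\tau)-\bar\lambda\big)\to j_0^2/4 .
$$

Let $a=\bar\lambda+Z/(m\tau)$ with $Z>0$ fixed. The numbers $\nu_n=\tau(a-\lambda_n)$ are $O(1/m)$, and their sum is $Z$. Take $P=(s+\sigma/m)^m$ with $\sigma\ge0$. By (10), $D/P=e^{-\hat g}$, where
$$
g(t)=\frac1t\sum_n\big(e^{\nu_nt}-e^{-\sigma t/m}\big)\longrightarrow Z+\sigma
$$
uniformly on $[0,1]$. Write $D/P=1+\hat h$ and expand the exponential in convolution powers. Uniformly on $[0,1]$,
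$$
h(t)\longrightarrow\sum_{l\ge1}\frac{(-Z-\sigma)^l\,t^{l-1}}{l!\,(l-1)!}=\frac d{dt}J_0\big(2\sqrt{(Z+\sigma)t}\big).
$$

If $Z<j_0^2/4$, choose $\sigma>0$ with $Z+\sigma<j_0^2/4$. Since $J_0$ decreases on $[0,j_0]$,
$$
\int_0^1|h|\longrightarrow1-J_0\big(2\sqrt{Z+\sigma}\big)<1 .
$$
Lemma 2.1 gives $a<a_N(\tau)$.

If $Z$ is slightly larger than $j_0^2/4$, take $\sigma=0$. Then
$$
\frac{((1+d/ds)^mD)(0)}{m!}=\operatorname*{Res}_{s=0}\frac{e^sD(s)}{s^{m+1}}=1+\int_0^1h\longrightarrow J_0(2\sqrt Z)<0 .
$$
So (5) fails, and $a\ge a_N(\tau)$. ∎

### 3.6. Proof of Theorem 2.3

By Proposition 2.1, a regulating gain exists exactly when $a_N(\tau)/a>1$. By Proposition 2.4, this forces $\tau<3/a$. Uniformly over these delays, (6) gives
$$
\frac{a_N(\tau)}a=(1+o(1))\Big(\frac{c(\tau\lambda_N)}{a\tau}+\frac{j_0^2}{4Na\tau}\Big). \tag{13}
$$
Since $c\le c_*$, we obtain $\limsup a\tau^*\le c_*$.

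Take $\tau=x/a$ with $x\in(0,3)$ fixed. If $\beta=\infty$, then (13) tends to $c_*/x$, which proves statement 3. If $\sqrt3<\beta<\infty$, it tends to $c(x\beta^2)/x$. For small $x$ this is close to $\beta^2/3>1$, which proves statement 2.

Now let $\beta<\sqrt3$ and write $\tau=xa^{-3/2}$. The first term in the bracket of (13) is always at most $\beta^2/3+o(1)$, and it tends to $\beta^2/3$ when $x$ is fixed. The second term is $(1+o(1))\pi j_0^2/(4\beta x)$. The limiting threshold in $x$ therefore solves
$$
\frac{\beta^2}3+\frac{\pi j_0^2}{4\beta x}=1,
$$
which proves statement 1. ∎

## 4. Numerical bounds

This section proves Proposition 2.4. It uses only Proposition 2.2 and formulas (3), (11) and (12).

### 4.1. The bound $\tau a_N(\tau)\le3$

Let $a=3/\tau$ and $x=\sqrt{3/(\pi^2\tau)}$. Then $\nu_n=\tau(a-\lambda_n)=3(1-n^2/x^2)$. By (4), it suffices to show that $1+\sum_{n\le N}\Phi(\nu_n)<0$.

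By (12), $\Phi$ is nonpositive and decreasing on $[0,\infty)$, and $\Phi(2)=-1$. The first five terms of the series give
$$
|\Phi(3)|>2.4,\qquad\int_0^1|\Phi(3-3y^2)|\,dy>1.26 .
$$
Since $1-3t+2t^3\le e^{-3t}$ on $[0,1]$, we also have $\Phi(\nu)\le2/(3-\nu)$ for $\nu\le0$.

If $N<x$, the expression is at most $1+\Phi(3)<0$. Otherwise it is at most $1+\Sigma_+-\Sigma_-$, where
$$
\Sigma_+=\frac23x^2\sum_{n\ge x}n^{-2},\qquad\Sigma_-=\sum_{0\le n<x}|\Phi(\nu_n)| .
$$
It is negative in each of the following ranges.

| Range | Upper bound for $1+\Sigma_+$ | Lower bound for $\Sigma_-$ |
|---|---|---|
| $x\le\sqrt3$ | $2.3$ | $-\Phi(3)>2.4$ |
| $\sqrt3\le x\le3$ | $3.38$ | $-\Phi(3)-\Phi(2)>3.4$ |
| $x\ge3$ | $1+\frac23(1+x)\le\frac{11}9x$ | $1.26\,x$, by comparison with the integral |

### 4.2. The bound $c_*<2.1$

Expand $e^{2.1t}t^{-1/2}$ in powers of $t$ and apply (11). The first term contributes $8/7<1.143$. All later terms are negative, and the next seven sum to less than $-1.144$. So the form is negative at $u_0$.

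### 4.3. The bound $c_*>2$

By scaling, it suffices to prove that $Q_f\ge0$ on real $u\in C_c^\infty(-1,1)$, where $f(t)=e^{\gamma t}t^{-1/2}$ and $\gamma$ is slightly larger than $1$. Even and odd functions are orthogonal for $Q_f$, so we treat them separately.

**Even functions.** We have $e^{\nu|t|}=2\cosh\nu t-e^{-\nu|t|}$, and the kernel $\cosh\nu(x-y)$ is nonnegative as a form on even functions. Together with (3), this gives, for every real $\nu\ne0$,
$$
Q_{e^{\nu t}}(u)\ge\frac1\pi\int\frac{-\nu}{\nu^2+\omega^2}\,|\hat u(i\omega)|^2\,d\omega .
$$
Put $\nu=\gamma-y^2$ and integrate over $y>0$. The multiplier becomes $\frac\pi2\operatorname{Re}(i\omega-\gamma)^{-1/2}\ge0$. Hence $Q_f(u)\ge0$.

**Odd functions.** Write $u=v'$ with $v\in C_c^\infty(-1,1)$. We use a ground state substitution, as in [14]. Let $v_0=(1-x^2)^{3/4}$, extended by zero. Suppose that $v_1$ is $v$ or $v_0$, and that $v_2\in C_c^\infty(-1,1)$. With all integrals over $(-1,1)$,
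$$
\begin{aligned}
\iint f(|x-y|)v_1'(x)v_2'(y)={}&\frac12\iint f''(|x-y|)\big(v_1(x)-v_1(y)\big)\big(v_2(x)-v_2(y)\big)\\
&-\int\big(f'(1+x)+f'(1-x)\big)v_1v_2 .
\end{aligned}
$$
For a smooth even kernel this is integration by parts. It extends to $f$ by smoothing $f(|t|)$ on $|t|<\delta$, which changes both sides by $O(\sqrt\delta)$.

Now $f''=e^{\gamma t}t^{-5/2}(\gamma^2t^2-\gamma t+\frac34)>0$. With $v_2=v^2/v_0$, we also have
$$
(v(x)-v(y))^2\ge(v_0(x)-v_0(y))(v_2(x)-v_2(y)).
$$
Comparing the identity for the pairs $(v,v)$ and $(v_0,v_2)$ gives
$$
Q_f(v')\ge-\int\Big(\sum_{l\ge0}\gamma^lV_l\Big)\frac{v^2}{v_0},\qquad V_l(x)=\frac1{l!}\frac{d^2}{dx^2}\int_{-1}^1|x-y|^{l-1/2}v_0(y)\,dy . \tag{14}
$$
It remains to show that the sum is negative.

Let $\mathrm B$ be the beta function. For $\mu>-1$ and $|x|<1$ we have the classical formula
$$
\int_{-1}^1|x-y|^\mu v_0(y)\,dy=\mathrm B\big(\tfrac{\mu+1}2,\tfrac74\big)\,{}_2F_1\big(-\tfrac\mu2,-\tfrac\mu2-\tfrac54;\tfrac12;x^2\big).
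$$
It follows by comparing Taylor coefficients at $x=0$, first for large $\mu$ and then by analytic continuation in $\mu$. Differentiating twice gives
$$
V_l(x)=\frac{(l-\frac12)(l+2)}{l!}\,\mathrm B\big(\tfrac{2l+1}4,\tfrac74\big)\,{}_2F_1\big(\tfrac54-\tfrac l2,-\tfrac l2;\tfrac12;x^2\big).
$$
For $l\le4$, the coefficients of $x^4,x^6,\dots$ are nonpositive. Therefore
$$
\begin{gathered}
V_0\le-3.3321,\qquad V_1\le1.2709\,(1-\tfrac34x^2),\qquad V_2\le1.2496\,(1-\tfrac12x^2),\\
V_3\le0.5296\,(1+\tfrac34x^2),\qquad V_4\le0.1519\,(1+3x^2).
\end{gathered}
$$
These five terms sum to at most $-0.13-0.72x^2$.

For $l\ge5$, the definition in (14) shows that $V_l$ is positive, even and convex. Hence $V_l(x)\le V_l(0)+|x|V_l(1)$, where
$$
V_l(1)=(l-\tfrac12)(l-\tfrac32)\,2^l\,\mathrm B(l-\tfrac34,\tfrac74)/l! .
$$
We have $V_5(0)<0.034$ and $V_5(1)<0.267$. For $l\ge5$, the ratios of consecutive terms are below $1/4$ at $x=0$ and below $3/8$ at $x=1$. The tail is thus at most $0.05+0.43|x|$, and
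$$
\sum_{l\ge0}V_l(x)\le-0.08+0.43|x|-0.72x^2<-0.01 .
$$
The same geometric bounds show that $\sum\gamma^lV_l<0$ on $(-1,1)$ for $\gamma$ slightly above $1$. By (14), $c_*\ge2\gamma>2$. ∎

## 5. Conclusion

The predictor-free regulator of [1] can work only when $a\tau<3$. For large $a$, its critical delay with unrestricted truncation order is asymptotic to $c_*/a$. Reaching even this order of magnitude requires feeding back stable modes, with the transition at $\sqrt3$ times the number of unstable ones. These limits concern constant modal gains and do not apply to controllers that predict the state.

Our formulas are asymptotic, and we have not estimated the size or the robustness of the gains. The borderline case $\beta=\sqrt3$ remains open, as does the exact value of $\sup_Na_N(\tau)$ for a fixed delay.

## Appendix A. Proof of Lemma 2.1

The function $h$ solves $P(d/dt)h=0$, and so does $h(\cdot+\tau)$. The transform of $h(\cdot+\tau)$ is therefore $q/P$, for a real polynomial $q$ of degree less than $m$. Hence
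$$
D(s)-e^{-s\tau}q(s)=P(s)\Big(1+\int_0^\tau h(t)e^{-st}\,dt\Big).
$$
For $\tau\le1$, neither factor vanishes in $\operatorname{Re}s\ge0$. ∎

## Appendix B. Proof of Lemma 2.2

Fix $\eta\in C_c^\infty(0,1)$ with $\eta\ge0$ and $\int\eta=1$. Put $H_\delta(\omega)=|\hat\eta(i\delta\omega)|^2$. Then $0\le H_\delta\le1$, and $H_\delta\to1$ locally uniformly as $\delta\to0$. Consequently, if $\psi_0$ is continuous and $\psi_0\ge\kappa W$ for large $|\omega|$, then for small $\delta$,
$$
(1-H_\delta)\psi_0+H_\delta\,\kappa W\ge\kappa W/2\quad\text{on }\mathbb R. \tag{15}
$$

Krein's theorem [12] states that a continuous positive definite function on a symmetric interval extends to a continuous positive definite function on $\mathbb R$. Combined with Bochner's theorem, it gives a finite even positive measure $\mu\ne0$ such that $f_0(t)=\int\cos\xi t\,d\mu(\xi)$ on $[0,1]$.

Put $f=e^{-\sigma t}f_0$ and $k_1(t)=e^{-\sigma t}\int\cos\xi t\,d\mu(\xi)$. Then, for some $\kappa_1>0$,
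$$
\psi[k_1](\omega)=\int\frac{\sigma\,d\mu(\xi)}{\sigma^2+(\omega-\xi)^2}\ge\kappa_1W(\omega).
$$
For $T\in(1,2)$, the function
$$
k_2(t)=k_1(t/T)+\chi(t)\big(f(t)-f(t/T)\big)
$$
equals $f$ on $[0,T]$. If $T$ is close to $1$, then (8) gives $\psi[k_2]\ge\kappa W$ for some $\kappa>0$.

Let $\psi_0=\psi[\chi f]$. Since $f'(0)=f_0'(0)-\sigma f_0(0)<0$, (8) gives $\psi_0\ge\kappa W$ for large $|\omega|$, after decreasing $\kappa$. Choose $\delta<T-1$ so that (15) holds.

All derivatives of $\psi[k_2]-\psi_0$ are bounded, so $H_\delta(\psi[k_2]-\psi_0)$ is an even Schwartz function. It equals $\psi[k_3]$, where $k_3\in\mathcal S_+$ is the even extension of $k_2-\chi f$ convolved with a function supported in $[-\delta,\delta]$. In particular, $k_3=0$ on $[0,1]$.

The function $k=\chi f+k_3$ therefore extends $f$ from $[0,1]$. By (15),
$$
\psi[k]=(1-H_\delta)\psi_0+H_\delta\psi[k_2]\ge\kappa W/2 .\qquad∎
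$$

## Appendix C. Proof of Lemma 2.3

**Bounds and monotonicity.** For finite $\rho$ we have $E_{\alpha,\rho}'(0)=\sqrt\rho\,(\alpha-\rho/3)$, so $c(\rho)\le\rho/3$. If $\zeta<1/3$ and $\rho$ is small, then $E_{\zeta\rho,\rho}$ is positive, convex and decreasing on $[0,1]$. Pólya's criterion gives $c(\rho)\ge\zeta\rho$.

If $\rho<\rho'\le\infty$ and $\alpha=c(\rho)$, then $E_{\alpha,\rho'}-E_{\alpha,\rho}$ is an integral of decaying exponentials and lies in $\mathcal P_1$. Thus $c$ is nondecreasing, and hence positive.

**Continuity at finite $\rho$.** Upper semicontinuity holds because $\mathcal P_1$ is closed. If $\alpha<c(\rho)$, then $E_{\alpha,\rho}$ is strictly extendable by Lemma 2.2. By (8), this persists under small changes of $\rho$, which gives lower semicontinuity.

**Continuity at infinity.** Let $0<\alpha<\alpha'<c_*$. We must show that $E_{\alpha,\rho}\in\mathcal P_1$ for large $\rho$.

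By scaling, $f:=E_{\alpha',\infty}$ belongs to $\mathcal P_T$ for some $T\in(1,2)$. Put $\sigma=\alpha'-\alpha$. With $\eta$ as in Appendix B, the function $R=f(|\cdot|)*\eta$ is smooth and positive. For $u\in L^2(0,T)$, the Cauchy–Schwarz inequality for $Q_f$ gives
$$
Q_{E_{\alpha,\infty}}(u)=\int Q_f(e^{-i\xi t}u)\,\frac{\sigma\,d\xi}{\pi(\sigma^2+\xi^2)}\ \ge\ \frac1{Q_f(\eta)}\int|\widehat{Ru}(i\xi)|^2\,\frac{\sigma\,d\xi}{\pi(\sigma^2+\xi^2)} .
$$
Multiplication by a test function equal to $1/R$ on $[0,T]$ is bounded on $H^{-1}(\mathbb R)$. Hence there is $\kappa>0$ such that
$$
Q_{E_{\alpha,\infty}}(u)\ge\frac\kappa\pi\int W|\hat u(i\omega)|^2\,d\omega,\qquad u\in L^2(0,T). \tag{16}
$$

Let $\rho_0=4\alpha$. For $\rho_0\le\rho\le\infty$ put
$$
\psi_\rho(\omega)=\psi[\chi E_{\alpha,\rho_0}](\omega)+\int_{\sqrt{\rho_0}}^{\sqrt\rho}\frac{y^2-\alpha}{(y^2-\alpha)^2+\omega^2}\,dy .
$$
This is the cosine transform of an integrable function that equals $E_{\alpha,\rho}$ on $(0,2]$. As $\rho\to\infty$, it increases uniformly to $\psi_\infty$.

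Since $E_{\alpha,\rho_0}'(0)<0$, we may decrease $\kappa$ and fix $\delta<T-1$ so that (15) holds with $\psi_0=\psi_{\rho_0}$. The ratio $H_\delta/W$ is bounded. So for large $\rho$,
$$
\psi_\rho-H_\delta(\psi_\infty-\kappa W)\ \ge\ \kappa W/2-H_\delta(\psi_\infty-\psi_\rho)\ \ge\ 0 .
$$

For $u\in L^2(0,1)$, let $u_\delta=u*\delta^{-1}\eta(\cdot/\delta)$. This function is supported in $[0,T]$, and $|\hat u_\delta|^2=H_\delta|\hat u|^2$ on the imaginary axis. By (3) and (16),
$$
\pi\,Q_{E_{\alpha,\rho}}(u)\ge\int(\psi_\infty-\kappa W)\,|\hat u_\delta(i\omega)|^2\,d\omega\ge0 .\qquad∎
$$

## References

[1] S. Wang, Z.-J. Han, K. Liu, Z.-X. Zhao, Output regulation for a reaction-diffusion system with input delay and unknown frequency, arXiv:2504.14834 (2025).

[2] M. Krstic, Control of an unstable reaction-diffusion PDE with long input delay, Systems Control Lett. 58 (2009).

[3] C. Prieur, E. Trélat, Feedback stabilization of a 1-D linear reaction-diffusion equation with delay boundary control, IEEE Trans. Automat. Control 64 (2019).

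[4] R. Katz, E. Fridman, Sub-predictors and classical predictors for finite-dimensional observer-based control of parabolic PDEs, IEEE Control Syst. Lett. 6 (2022).

[5] K. Kunisch, S. S. Rodrigues, Stabilization of nonautonomous linear parabolic equations with inputs subject to time-delay, arXiv:2511.16616 (2025).

[6] W. Michiels, D. Roose, Limitations of delayed state feedback: a numerical study, Int. J. Bifurcation Chaos 12 (2002).

[7] T. Balogh, I. Boussaada, T. Insperger, S.-I. Niculescu, Conditions for stabilizability of time-delay systems with real-rooted plant, Int. J. Robust Nonlinear Control 32 (2022).

[8] R. H. Middleton, D. E. Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Trans. Automat. Control 52 (2007).

[9] L. S. Pontryagin, On the zeros of some elementary transcendental functions, Amer. Math. Soc. Transl. (2) 1 (1955).

[10] B. Zhou, Pseudo-predictor feedback stabilization of linear systems with time-varying input delays, Automatica 50 (2014).

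[11] F. Cacace, A. Germani, C. Manes, Exponential stabilization of linear systems with time-varying delayed state feedback via partial spectrum assignment, Systems Control Lett. 69 (2014).

[12] M. G. Krein, Sur le problème du prolongement des fonctions hermitiennes positives et continues, C. R. (Doklady) Acad. Sci. URSS 26 (1940).

[13] I. E. Pritsker, R. S. Varga, Weighted polynomial approximation in the complex plane, Electron. Res. Announc. Amer. Math. Soc. 3 (1997).

[14] R. L. Frank, R. Seiringer, Non-linear ground state representations and sharp Hardy inequalities, J. Funct. Anal. 255 (2008).
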